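# Metric entropy and the uniform value in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a dynamic programming problem with payoffs in $[0,1]$, let $N(\varepsilon)$ be the number of balls of radius $\varepsilon$, for the uniform distance, needed to cover the set of its $n$-stage value functions. Finiteness of $N$ is known to give the limit value, but not the uniform value. We determine how slowly $N$ must grow to force the uniform value. With $\log^*$ the iterated logarithm, the bound $N(\varepsilon)=O\big(\varepsilon^{-1}(\log^*\frac1\varepsilon)^{-\sigma}\big)$ is sufficient if $\sigma>1$, and is not sufficient if $\sigma\le 1$. The positive part rests on an inequality which bounds the variation of the values by their covering numbers. The counterexample has a compact state space and two continuous transitions. Both results extend to Markov decision processes with finitely supported transitions.

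## 1. Introduction

A decision maker moves in a set of states and collects a payoff in $[0,1]$ at each stage. Let $v_n(z)$ be the best average payoff he can obtain in $n$ stages from the state $z$. The *limit value* is the limit of $v_n(z)$, when it exists. It is a *uniform value* if it can be approached by plays which do not depend on the horizon.

Uniform convergence of $(v_n)$ does not imply the existence of the uniform value. The question was raised by Mertens (1987), and counterexamples are due to Monderer and Sorin (1993) and to Lehrer and Monderer (1994). The known sufficient conditions require more. Mertens and Neyman (1981) ask that the values have bounded variation. Renault (2011, theorem 3.7) asks that an auxiliary family $W$ of value functions be precompact. In a compact model, Venel and Ziliotto (2016) ask that $(v_n)$ be equicontinuous and that the long-run average value be continuous.

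Renault (2011, theorem 3.10) also proved that $(v_n)$ converges uniformly if and only if the set $\mathbf V=\{v_n,\ n\ge1\}$ is precompact; see Renault (2014) for other evaluations. Hence precompactness of $\mathbf V$ gives the limit value and falls short of the uniform value. But precompactness has degrees, measured by the covering numbers $N(\varepsilon)$. We ask: *how small must the set $\mathbf V$ be for the uniform value to exist?* Covering numbers ignore the order in which the points of $\mathbf V$ are visited, so it is not clear that they say anything about variation. We know of no earlier work on this question.

The answer is a series test. Let $h_j$ be the supremum of $\varepsilon N(\varepsilon)$ over those $\varepsilon$ for which $\log^*(1/\varepsilon)=j$. Theorem 3.6 shows that the total variation of the discounted values is at most $C(1+\sum_j h_j)$, with $C$ an absolute constant, and that the uniform value exists when $\sum_j h_j<\infty$. Theorem 3.7 shows that the test is sharp: for every non increasing positive sequence $(a_j)$ with divergent sum, some problem with $h_j=O(a_j+2^{-j})$ has no uniform value. In particular it is enough that $\mathbf V$ have upper box dimension smaller than 1, and it is not enough that $N(\varepsilon)=o(1/\varepsilon)$.

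Informally, the iterated logarithm appears as follows. The main lemma says that $(v_n)$ cannot visit the same place at three well separated horizons, unless it is almost at rest just before the second visit. So a motion of size $\omega$ between horizons $2^k$ and $2^{k+1}$ uses about $\omega/\varepsilon$ balls of its own, provided $2^{-k}\le\varepsilon\le\omega$. Motions of size below $k^{-2}$ are summable and harmless. A given $\varepsilon$ therefore controls the indices $k$ from $\log_2(1/\varepsilon)$ to $\varepsilon^{-1/2}$, and a tower of values of $\varepsilon$ is needed to control them all.

The results are stated in section 3 and proved in section 4. Section 5 compares them with the condition on $W$ and with the discounted case, where no iterated logarithm is needed. Section 6 deals with Markov decision processes (MDPs).

Several tools are borrowed. The construction of plays by blocks follows Lehrer and Sorin (1992), Rosenberg *et al.* (2002) and Renault (2011), and the use of summable losses follows Mertens and Neyman (1981). The idea of defeating the uniform value by many small irreversible losses comes from the counterexamples quoted above.

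## 2. Model

We use the model of Renault (2011). A problem $\Gamma=(Z,F,r)$ consists of a non empty set of states $Z$, a correspondence $F$ from $Z$ to $Z$ with non empty values, and a reward $r:Z\to[0,1]$. A play at $z$ is a sequence $s=(z_t)_{t\ge1}$ with $z_t\in F(z_{t-1})$ for all $t$, where $z_0=z$. The set of plays at $z$ is $S(z)$. We put
$$R_n(s)=\sum_{t=1}^n r(z_t),\qquad \gamma_n(s)=\frac{R_n(s)}n,\qquad V_n(z)=\sup_{s\in S(z)}R_n(s),\qquad v_n=\frac{V_n}{n},$$
with $R_0=V_0=0$. The norm $\|\cdot\|$ is the supremum norm on $Z$. For $t,n\ge0$, the dynamic programming principle reads
$$V_{t+n}(z)=\sup_{s\in S(z)}\big(R_t(s)+V_n(z_t)\big).\tag{1}$$
Since $0\le V_{n+1}-V_n\le1$ and $(n+1)(v_{n+1}-v_n)=(V_{n+1}-V_n)-v_n$, we have
$$\|v_{n+1}-v_n\|\le \frac1{n+1}.\tag{2}$$

**Definition 2.1.** The problem has a *limit value* at $z$ if $v_n(z)$ has a limit $v(z)$. It has a *uniform value* at $z$ if, in addition, $\sup_{s\in S(z)}\liminf_n\gamma_n(s)=v(z)$.

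**Remark 2.2.** *Discounted payoffs.* For $\lambda\in(0,1]$, let $\gamma_\lambda(s)=\sum_{t\ge1}\lambda(1-\lambda)^{t-1}r(z_t)$ and $v_\lambda(z)=\sup_{s\in S(z)}\gamma_\lambda(s)$. We write
$$\mathrm{Var}(\Gamma)=\sup\Big\{\sum_{i<m}\|v_{\lambda_{i+1}}-v_{\lambda_i}\|\ :\ m\ge 1,\ 0<\lambda_1<\dots<\lambda_m\le1\Big\}.$$
By Mertens and Neyman (1981), the uniform value exists at every state when $\mathrm{Var}(\Gamma)<\infty$.

## 3. Main results

We begin with three lemmas which hold in every problem. The first one is a consequence of the convexity of the Bellman operator.

**Lemma 3.1.** *For all $t\ge0$ and $1\le m\le n$, at every state,*
$$\frac{V_{t+m}-V_t}{m}\le\frac{V_{t+n}-V_t}{n}+\|v_m-v_n\|.$$

**Proof:** For a play $s$ at $z$, we have
$$R_t(s)+V_m(z_t)\le\Big(1-\frac mn\Big)R_t(s)+\frac mn\big(R_t(s)+V_n(z_t)\big)+m\|v_m-v_n\|.$$
By (1), the right-hand side is at most $(1-\frac mn)V_t(z)+\frac mnV_{t+n}(z)+m\|v_m-v_n\|$. The supremum of the left-hand side over $s$ is $V_{t+m}(z)$. $\square$

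**Definition 3.2.** Let $\mu>0$. A horizon $b\ge1$ is *$\mu$-regular* if
$$\forall n\ge1,\qquad \|v_n-v_b\|\le\mu\,\max\{n/b,\ b/n\}^{1/2}.$$

The next lemma is the key to the paper. It matters that its error term is a small multiple of $\mu$, and not merely a small constant.

**Lemma 3.3.** *Let $b$ be $\mu$-regular, $\eta\in(0,1]$ and $\rho\ge0$. Assume that there are horizons $a\le\eta^2b$ and $c\ge b/\eta^2$ such that $\|v_a-v_b\|\le\rho$ and $\|v_c-v_b\|\le\rho$. Then*
$$\|v_n-v_b\|\le6\rho+12\eta\mu\qquad\text{whenever } b/2\le n\le b.$$

**Proof:** Fix $z$ and put $\varphi(t)=V_t(z)-t\,v_b(z)$. Lemma 3.1 remains true with $\varphi(t)$ in place of $V_t$. We have $\varphi(0)=\varphi(b)=0$ and $\varphi(c)\le\rho c$. Regularity gives
$$\varphi(2c)\le3\mu c\sqrt{c/b},\qquad |\varphi(t)|\le t\|v_t-v_b\|\le\mu\sqrt{tb}\le\mu b\quad(1\le t\le b).$$

Let $1\le t\le b$. Apply lemma 3.1 at time $c$, with lengths $t$ and $c$:
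$$\varphi(c+t)\le\Big(1-\frac tc\Big)\varphi(c)+\frac tc\varphi(2c)+t\|v_t-v_c\|\le\rho c+3\mu\sqrt{bc}+\mu b .$$
This bound also holds for $t=0$. Since $b/c\le\eta^2$, we obtain
$$\frac{\varphi(t+c)-\varphi(t)}c\le\rho+5\eta\mu\qquad(0\le t\le b).$$

Now apply lemma 3.1 at time $t\le b$, with lengths $m\le a$ and $c$:
$$\varphi(t+m)-\varphi(t)\le m(2\rho+5\eta\mu)+m\|v_m-v_b\|.$$
The last term is at most $m\rho$ if $m=a$, and is at most $\mu\sqrt{ab}\le\eta\mu b$ in all cases.

Cut an interval $[t,t']\subset[0,b]$ into pieces of length $a$ and at most one shorter piece. Summing gives $\varphi(t')-\varphi(t)\le b(3\rho+6\eta\mu)$. The intervals $[0,n]$ and $[n,b]$ then yield $|\varphi(n)|\le b(3\rho+6\eta\mu)$, and we divide by $n\ge b/2$. $\square$

**Lemma 3.4.** *Let $b$ be $\mu$-regular. For every state $z$ there is a play $s=(z_t)$ at $z$ such that*
$$R_t(s)\ge t\,v_b(z)-64\mu b\quad(0\le t\le b),\qquad v_b(z_b)\ge v_b(z)-32\mu .$$

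**Proof:** Put $u=v_b$ and $e=8\mu b$, so that $\|V_n-nu\|\le e$ for all $n\le4b$. Choose $s\in S(z)$ with $R_{2b}(s)\ge2b\,u(z)-2e$. For $t\le b$, put $X_t=R_t(s)-tu(z)$ and $\Delta_t=u(z_t)-u(z)$. The inequalities
$$R_t(s)\le V_t(z),\qquad R_{2b}(s)\le R_t(s)+V_{2b-t}(z_t),\qquad R_t(s)+V_{4b-t}(z_t)\le V_{4b}(z)$$
give respectively
$$X_t\le e,\qquad X_t+(2b-t)\Delta_t\ge-3e,\qquad X_t+(4b-t)\Delta_t\le2e .$$
The last two imply $2b\Delta_t\le5e$, and then $X_t\ge-8e$. The first two, taken at $t=b$, imply $b\Delta_b\ge-4e$. $\square$

**Definition 3.5.** Let $\mathbf V=\{v_n,\ n\ge1\}$. Let $N(\varepsilon)$ be the least number, possibly infinite, of closed balls of radius $\varepsilon$ centred in $\mathbf V$ which cover $\mathbf V$. Put $T_0=1$ and $T_{j+1}=2^{T_j}$, and let $\log^*x$ be the least $j$ such that $x\le T_j$. For $j\ge1$ and $k\ge0$, define
$$h_j=\sup\{\varepsilon N(\varepsilon)\ :\ \log^*(1/\varepsilon)=j\},\qquad \omega_k=\max_{2^k\le n\le2^{k+1}}\|v_n-v_{2^k}\| .$$

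The numbers $h_j$ depend only on the metric space $\mathbf V$, whereas the numbers $\omega_k$ depend on the order of its points.

**Theorem 3.6.** *There is an absolute constant $C$ such that every problem $\Gamma=(Z,F,r)$ with rewards in $[0,1]$ satisfies*
$$\sum_{k\ge0}\omega_k+\mathrm{Var}(\Gamma)\le C\Big(1+\sum_{j\ge1}h_j\Big).$$
*If $\sum_jh_j<\infty$, then $(v_n)$ converges uniformly to a function $v$, and the uniform value exists at every state. More precisely,*
$$\forall\varepsilon>0,\ \exists n_0,\ \forall z\in Z,\ \exists s\in S(z),\ \forall n\ge n_0,\qquad\gamma_n(s)\ge v(z)-\varepsilon .$$

**Theorem 3.7.** *Let $(a_j)_{j\ge1}$ be a non increasing sequence of positive numbers with $\sum_ja_j=\infty$. There exist a problem $\Gamma=(Z,F,r)$ and a state $z_0$ such that:*

*a) $Z$ is a compact metric space, $r$ is continuous, and $F(z)=\{f_0(z),f_1(z)\}$ for two continuous maps $f_0,f_1$;*

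*b) $h_j=O(a_j+2^{-j})$;*

*c) $(v_n)$ converges uniformly and $v_n(z_0)\to1$;*

*d) $\liminf_n\gamma_n(s)=0$ for every play $s$ at $z_0$, and more generally $\liminf_n\mathbb E(\gamma_n)=0$ under every probability on $S(z_0)$.*

**Corollary 3.8.** *a) The condition*
$$N(\varepsilon)=O\Big(\frac1{\varepsilon\,(\log^*(1/\varepsilon))^{\sigma}}\Big)\qquad(\varepsilon\to0)$$
*implies the existence of the uniform value in every problem if and only if $\sigma>1$.*

*b) The uniform value exists if $N(\varepsilon)=O(\varepsilon^{-d})$ for some $d<1$. It may fail to exist when $N(\varepsilon)=o(1/\varepsilon)$.*

**Proof:** The condition in a) means $h_j=O(j^{-\sigma})$. The first condition in b) gives $h_j=O(T_{j-1}^{\,d-1})$. The positive statements follow from theorem 3.6, and the negative ones from theorem 3.7 with $a_j=1/j$. $\square$

## 4. Proof of theorems 3.6 and 3.7

### 4.1. Proof of theorem 3.6

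We may assume $\sum_jh_j<\infty$. There are five steps.

**Step 1. Dominant scales.**

We majorize $(\omega_k)$ by a slowly varying sequence, as is done with frequency envelopes in harmonic analysis (Tao, 2001):
$$\bar\omega_k=\max_{i\ge0}\ 2^{-|i-k|/2}\,\omega_i .$$
The maximum is attained because $0\le\omega_i\le1$. Call $k$ *dominant* if $\omega_k=\bar\omega_k>0$, and let $D$ be the set of dominant indices.

Suppose that $\bar\omega_k>0$ and that the maximum is attained at $i$. Then $i$ is dominant, since for every $l$,
$$2^{-|l-i|/2}\omega_l\le2^{|i-k|/2}\,2^{-|l-k|/2}\omega_l\le2^{|i-k|/2}\bar\omega_k=\omega_i.$$
As $\sum_{m\in\mathbb Z}2^{-|m|/2}<6$, it follows that
$$\sum_k\omega_k\le\sum_k\bar\omega_k\le6\sum_{k\in D}\omega_k.\tag{3}$$

Let $b\in[2^k,2^{k+1}]$, $n\in[2^i,2^{i+1}]$ and $d=|i-k|$. Passing through the intermediate powers of 2, we get
$$\|v_n-v_b\|\le2\sum_{m=0}^d2^{m/2}\,\bar\omega_k\le7\cdot2^{d/2}\,\bar\omega_k .$$
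Moreover $2^{d-1}\le\max\{n/b,b/n\}$. Hence:
$$\text{every } b\in[2^k,2^{k+1}] \text{ is } \mu\text{-regular for every positive }\mu\ge10\,\bar\omega_k.\tag{4}$$

**Step 2. Counting balls.**

Fix $\varepsilon>0$ and let $D_\varepsilon=\{k\in D:\ 2^{-k}\le\varepsilon\le\omega_k/48\}$. We show that
$$\sum_{k\in D_\varepsilon}\omega_k\le228\,\varepsilon N(\varepsilon).\tag{5}$$
Cover $\mathbf V$ by $N(\varepsilon)$ balls of radius $\varepsilon$. For $k\in D_\varepsilon$, put
$$P_k=\{v_b\ :\ 2^k\le b\le2^{k+1},\ \|v_b-v_{2^k}\|\ge\omega_k/2\}.$$

2.a. *Each $P_k$ meets at least $\omega_k/(6\varepsilon)$ balls.* Consider the 1-Lipschitz function $\psi(u)=\|u-v_{2^k}\|$. As $b$ runs from $2^k$ to $2^{k+1}$, the number $\psi(v_b)$ starts at $0$, reaches $\omega_k$, and moves by steps of at most $\varepsilon$, by (2). So for each $\xi\in[\omega_k/2,\omega_k]$, some $u\in P_k$ satisfies $\xi\le\psi(u)\le\xi+\varepsilon$. The image of a ball under $\psi$ has diameter at most $2\varepsilon$. A given ball can thus serve only for a set of $\xi$ of diameter at most $3\varepsilon$, and the claim follows.

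2.b. *A ball meets $P_k$ for at most 38 indices $k\in D_\varepsilon$.* Otherwise it meets $P_{k'}$, $P_k$ and $P_{k''}$, with $k'\le k-19$ and $k''\ge k+19$. Let $v_a,v_b,v_c$ be corresponding points of the ball. We have $a\le2^{-18}b$ and $c\ge2^{18}b$. By (4), lemma 3.3 applies with $\mu=10\omega_k$, $\eta=2^{-9}$, $\rho=2\varepsilon$ and $n=2^k$. It gives
$$\frac{\omega_k}2\le\|v_b-v_{2^k}\|\le12\varepsilon+\frac{120}{512}\,\omega_k<\frac{\omega_k}2,$$
a contradiction.

Together, 2.a and 2.b prove (5).

**Step 3. Summing along the tower.**

For $j\ge3$, put $\varepsilon_j=(3T_j)^{-2}$. We have $T_j<1/\varepsilon_j\le T_{j+1}$, so $\varepsilon_jN(\varepsilon_j)\le h_{j+1}$. We also have $\log_2(1/\varepsilon_j)=2T_{j-1}+2\log_23\le3T_{j-1}$.

Let $k\ge12$ be dominant with $\omega_k\ge48/k^2$. Choose $j\ge3$ such that $3T_{j-1}\le k\le3T_j$. Then
$$2^{-k}\le\varepsilon_j\le k^{-2}\le\omega_k/48,$$
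so $k\in D_{\varepsilon_j}$. The other dominant indices contribute at most $12+48\sum_{k\ge12}k^{-2}\le17$ to the sum of the $\omega_k$. By (3) and (5),
$$\sum_k\bar\omega_k\le6\Big(17+228\sum_{j\ge3}\varepsilon_jN(\varepsilon_j)\Big)\le6\Big(17+228\sum_jh_j\Big).\tag{6}$$

This is the announced bound on $\sum_k\omega_k$, and it shows that $(v_n)$ converges uniformly to some function $v$. From now on we put $\mu_k=10\bar\omega_k+2^{-k}$ and $u_k=v_{2^k}$. The horizon $2^k$ is $\mu_k$-regular, $\|u_{k+1}-u_k\|\le\mu_k$, and $\sum_k\mu_k<\infty$.

**Step 4. Uniform value.**

Fix $\varepsilon>0$ and choose $K$ with $\sum_{k\ge K}\mu_k\le\varepsilon$. Then $\|u_K-v\|\le\varepsilon$.

Given $z$, we build a play $s$ by blocks $k=K,K+1,\dots$ Block $k$ starts from a state $z^k$, with $z^K=z$. It consists of the first $2^k$ moves of the play at $z^k$ given by lemma 3.4 for $b=2^k$. We have $u_{k+1}(z^{k+1})\ge u_k(z^k)-33\mu_k$, so $u_k(z^k)\ge v(z)-34\varepsilon$ for all $k\ge K$.

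If stage $n$ belongs to block $k>K$, then $n\ge2^{k-1}$ and
$$R_n(s)\ge n\big(v(z)-34\varepsilon\big)-64\sum_{i=K}^k\mu_i2^i\ge n\big(v(z)-162\varepsilon\big).$$
Thus $\gamma_n(s)\ge v(z)-162\varepsilon$ for all $n>2^K$, and $K$ does not depend on $z$.

**Step 5. Variation of the discounted values.**

Write $\lambda=1/(1+\tau)$ and $g_\tau=v_\lambda$. Fix $k\ge0$, and put $b=2^k$, $u=u_k$ and $\mu=\mu_k$.

5.a. *If $b/2\le\tau\le4b$, then $\|g_\tau-u\|\le1000\mu$.* Here $1/5\le\lambda b\le2$. For every play $s$ at $z$, we have $\gamma_\lambda(s)=\sum_n\lambda^2(1-\lambda)^{n-1}R_n(s)$, and regularity gives $R_n(s)\le nu(z)+\mu(b+n^2/b)$. Therefore
$$v_\lambda\le u+\mu\Big(\lambda b+\frac2{\lambda b}\Big)\le u+12\mu .$$

Conversely, let $M=\sup_z(u(z)-v_\lambda(z))^+$, and follow from $z$ the play of lemma 3.4. Summation by parts gives
$$\sum_{t=1}^b\lambda(1-\lambda)^{t-1}\big(r(z_t)-u(z)\big)\ge-64\mu b\lambda\ge-128\mu .$$
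Hence $v_\lambda(z)-u(z)\ge-128\mu-(1-\lambda)^b(32\mu+M)$. Since $(1-\lambda)^b\le e^{-1/5}\le5/6$, we get $M\le160\mu+5M/6$, that is, $M\le960\mu$.

5.b. *A three point inequality.* Let $\Psi(g)(z)=\sup_{z'\in F(z)}(r(z')+g(z'))$. The function $g_\tau$ is the fixed point of the monotone contraction $g\mapsto\Psi(\tau g)/(1+\tau)$. So if $g$ is bounded and $\Psi(\tau g)\le(1+\tau)g+e$ for a constant $e$, then $g_\tau\le g+e$.

Take $0<\tau_1<\tau_2<\tau_3$ and write $\tau_2=\alpha\tau_1+(1-\alpha)\tau_3$. Put $\beta=\alpha\tau_1/\tau_2\le\alpha$, $g=\beta g_{\tau_1}+(1-\beta)g_{\tau_3}$ and $d=\|g_{\tau_1}-g_{\tau_3}\|$. By convexity of $\Psi$,
$$\Psi(\tau_2g)\le\alpha(1+\tau_1)g_{\tau_1}+(1-\alpha)(1+\tau_3)g_{\tau_3}\le(1+\tau_2)g+(\alpha-\beta)d .$$
Thus $g_{\tau_2}\le g+(\alpha-\beta)d$, which implies
$$g_{\tau_2}-g_{\tau_3}\le\alpha d,\qquad g_{\tau_2}-g_{\tau_1}\le2(1-\beta)d=2(1-\alpha)\frac{\tau_3}{\tau_2}\,d .$$

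5.c. Let $b\le\tau<\tau'\le2b$. Apply the first of these two inequalities to $(b/2,\tau,\tau')$ and the second to $(\tau,\tau',4b)$. In both cases $d\le2000\mu$ by 5.a, and we obtain
$$\|g_{\tau'}-g_\tau\|\le8000\,\mu\,(\tau'-\tau)/b.$$
So the variation of $\tau\mapsto g_\tau$ on $[2^k,2^{k+1}]$ is at most $8000\mu_k$. Its variation on $[0,1]$ is bounded by an absolute constant, because the discount weights depend on $\lambda\in[1/2,1]$ in a Lipschitz way in $\ell^1$. Summing over $k$ and using (6) ends the proof of theorem 3.6. $\square$

### 4.2. Proof of theorem 3.7

**Step 1. The problem.**

Let $(\delta_k)_{k\ge1}$ be a non increasing sequence of inverses of integers, with $\delta_1\le1/16$, $\delta_k\to0$ and $\sum_k\delta_k=\infty$. It will be chosen in step 5. Define
$$L_0=1,\quad L_k=\frac{L_{k-1}}{\delta_k^{3}},\qquad c_k=\frac{\delta_k}{L_k},\quad q_k=1-c_k,\qquad p_1=0,\quad p_{k+1}=\delta_kL_k .$$
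The $p_k$ form an increasing sequence of integers, and $c_{k+1}\le c_k/2$. The *rank* $\kappa(p)$ of an integer $p\ge0$ is the index $k$ such that $p_k\le p<p_{k+1}$. We set $\kappa(\infty)=\infty$, $q_\infty=1$ and $\delta_\infty=0$.

The state space is $Z=[0,1]\times\{0,1,2,\dots,\infty\}\times\{0,1\}$, and $z_0=(1,0,0)$. With $k=\kappa(p)$, we put
$$r(y,p,e)=ey,\qquad f_1(y,p,e)=(q_ky,\ p,\ 1),\qquad f_0(y,p,e)=\big((1-e\delta_k)y,\ p+1,\ 0\big).$$
Property a) is clear.

One may think of $y$ as a capital and of $p$ as a skill. Under $f_1$ the decision maker *works*: he earns his capital, which wears out at a rate depending on his rank. Under $f_0$ he *trains*: he earns nothing and his skill increases. Passing from work to training costs a fraction $\delta_k$ of the capital.

When $p=\infty$ we have $v_n=y$ for all $n$. These states do not affect distances in $\mathbf V$, and we ignore them below.

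**Step 2. Computing the values.**

Let $Q_k(i)=q_k+\dots+q_k^i$, with $Q_k(0)=0$. Given $p$, write $k=\kappa(p)$ and $\beta=1-\delta_k$, and put
$$A_n(p)=\max_{0\le m\le n}Q_{\kappa(p+m)}(n-m),\qquad B_n(p)=\max\{Q_k(n),\ \beta A_n(p)\}.$$
We claim that $V_n(y,p,0)=yA_n(p)$ and $V_n(y,p,1)=yB_n(p)$. This holds for $n=0$, so it suffices to check the Bellman equations
$$A_{n+1}(p)=\max\{q_k(1+B_n(p)),\ A_n(p+1)\},\qquad B_{n+1}(p)=\max\{q_k(1+B_n(p)),\ \beta A_n(p+1)\}.$$

By the definitions, these equations are true with $Q_k(n+1)$ in place of $q_k(1+B_n(p))$. Moreover $q_k(1+B_n(p))=\max\{Q_k(n+1),\xi\}$, where $\xi=q_k(1+\beta A_n(p))$. Since $B_{n+1}\le A_{n+1}$, it remains to prove that $\xi\le B_{n+1}(p)$.

Write $A_n(p)=Q_l(i)$, with $l\ge k$, $i\le n$ and $A_{n+1}(p)\ge Q_l(i+1)$. If $\xi\le\beta Q_l(i+1)$, we are done. Otherwise the inequality
$$\beta Q_l(i'+1)<q_k\big(1+\beta Q_l(i')\big)$$
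holds for $i'=i$. It is equivalent to $\beta(q_l-q_k)Q_l(i')<q_k-\beta q_l$, so it holds for every $i'\le i$. By induction on $i'$ we get $\beta Q_l(i)\le Q_k(i)$. Hence $\xi\le Q_k(i+1)\le B_{n+1}(p)$, and the claim is proved.

**Step 3. The speed of $(v_n)$.**

Let $v(y,p,e)=(1-e\delta_{\kappa(p)})y$. For $k\ge2$ and $L_{k-1}<n\le L_k$, put
$$\theta_n=\frac{p_k}n+c_kn=\delta_{k-1}\frac{L_{k-1}}n+\delta_k\frac n{L_k}\le2\delta_{k-1}.$$
We show that for such $n$,
$$\|v_n-v\|\le2\delta_{k-1},\qquad\|v_{n+1}-v_n\|\le256\,\frac{\theta_n}n.\tag{7}$$
The first inequality will give c). We use the following consequence of the concavity of $t\mapsto1-q_l^t$:
$$i-Q_l(i)\ge\frac i2\,(1-q_l^{\,i+1}).\tag{8}$$

3.a. *States with $e=0$.* Training for at most $p_k$ stages gives a rank at least $k$. So $1-\theta_n\le A_n(p)/n\le1$.

Write $A_n(p)=Q_l(i)$ as in step 2. By (8),
$$n\theta_n\ge n-Q_l(i)\ge\frac n2\,(1-q_l^{\,i+1}).$$
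Hence $1\ge A_{n+1}(p)-A_n(p)\ge q_l^{\,i+1}\ge1-2\theta_n$. It follows that
$$\Big|\frac{A_{n+1}(p)}{n+1}-\frac{A_n(p)}n\Big|\le\frac{2\theta_n}n .$$

3.b. *States with $e=1$ and rank $l$, when $n\ge16L_l$.* Here $l<k$. For $n'\in\{n,n+1\}$, inequality (8) and 3.a give
$$1-\frac{Q_l(n')}{n'}\ge\frac{1-\exp(-16\delta_l)}2\ge4\delta_l,\qquad1-(1-\delta_l)\frac{A_{n'}(p)}{n'}\le\delta_l+2\delta_{k-1}\le3\delta_l .$$
So $B_{n'}(p)=(1-\delta_l)A_{n'}(p)$, and both bounds in (7) follow from 3.a at these states.

3.c. *States with $e=1$ and rank $l$, when $n<16L_l$.* Here $l\ge k-1$. Since $(1-\delta_l)(1-\theta_n)\le B_n(p)/n\le1$, the first bound in (7) holds.

For the second one, note that
$$0\le \frac{Q_l(n)}n-\frac{Q_l(n+1)}{n+1}\le\frac{1-q_l^{\,n+1}}{n+1}\le c_l.$$
If $l\ge k$, then $c_l\le c_k\le\theta_n/n$. If $l=k-1$, then $c_l\le256\,\delta_lL_l/n^2\le256\,\theta_n/n$. Together with 3.a, this bounds the increments of both terms of the maximum defining $B_n(p)/n$. This proves (7).

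**Step 4. No play is good.**

Fix a play $s$ at $z_0$. Let $Y_k$ be the first reward obtained by working with rank $k$, and let $Y_k=0$ if there is no such stage.

The capital never increases, and after working with rank $k$ the decision maker must pay the fraction $\delta_k$ before reaching a higher rank. So $Y_l\le(1-\delta_k)Y_k$ whenever $k<l$ and $Y_k>0$. A telescoping sum gives
$$\sum_k\delta_kY_k\le1.\tag{9}$$

The rewards obtained with rank $i$ decrease at least geometrically, with ratio $q_i$. So for $k\ge2$, the rewards obtained with ranks below $k$ add up to at most
$$\sum_{i<k}\frac1{c_i}\le\frac{2L_{k-1}}{\delta_{k-1}}\le2\delta_k\,p_{k+1}.$$
During the first $p_{k+1}$ stages, every other positive reward is obtained with rank $k$, and so is at most $Y_k$. Therefore
$$\gamma_{p_{k+1}}(s)\le Y_k+2\delta_k .$$
Under any probability on $S(z_0)$, (9) and $\sum_k\delta_k=\infty$ imply $\liminf_k\mathbb E(Y_k)=0$. This proves d).

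**Step 5. Covering numbers.**

Replacing $a_j$ by $\min\{a_j,1\}$, we may assume $a_j\le1$. For $j\ge1$, put
$$t_j=T_{3j},\qquad m_j=\lceil a_{3j+3}\,t_j\rceil,\qquad k_j=m_1+\dots+m_j,$$
and let $k_0=0$. We choose $\delta_k=1/t_j$ for $k_{j-1}<k\le k_j$. Then $\delta_1=1/16$, and $\sum_k\delta_k\ge\sum_ja_{3j+3}=\infty$ because $(a_j)$ is non increasing. Since $k_j\le2t_j$, we have
$$L_{k_j}\le t_j^{\,6t_j}\le T_{3j+2}=\log_2t_{j+1}.\tag{10}$$

Let $\varepsilon$ be small, and let $j\ge2$ be such that $t_j<4/\varepsilon\le t_{j+1}$. Put $M=\lceil\varepsilon^{-1/2}\rceil$ and $M'=L_{k_j+1}$. By (10), $L_{k_{j-1}}\le\log_2(4/\varepsilon)<M$. We cover $\mathbf V$ in three parts.

- The functions $v_n$ with $n\le M$ need at most $M$ balls.
- Those with $n>M'$ are within $2/t_{j+1}\le\varepsilon/2$ of $v$, by (7). They need one ball.
- The remaining ones need at most $1+\Lambda/\varepsilon$ balls, where $\Lambda=\sum_{M<n\le M'}\|v_{n+1}-v_n\|$. Indeed, we can go through them in order and centre a new ball at each point which lies outside the last ball.

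To estimate $\Lambda$, note that
$$\sum_{\max\{M,L_{k-1}\}<n\le L_k}\frac{\theta_n}n\le\delta_{k-1}\min\Big\{1,\frac{L_{k-1}}M\Big\}+\delta_k .$$
Only the indices $k_{j-1}<k\le k_j+1$ are involved. So (7) gives
$$\Lambda\le256\Big(\frac{L_{k_{j-1}}}M+\frac{2m_j}{t_j}+\frac1{t_{j+1}}\Big),$$
and consequently
$$\varepsilon N(\varepsilon)\le\varepsilon(M+2)+\Lambda=O\Big(a_{3j+3}+\frac1{t_j}+\sqrt\varepsilon\,\log\frac1\varepsilon\Big).$$

Let $i=\log^*(1/\varepsilon)$. We have $i\le3j+3$, so $a_{3j+3}\le a_i$ and $1/t_j\le2^{-3j}\le2^{3-i}$. Finally $\varepsilon<1/T_{i-1}$, so the last term is $O(2^{-i})$. This proves b), and theorem 3.7. $\square$

## 5. Comments

**Example 5.1.** *The hypothesis $\sum_jh_j<\infty$ does not imply that $W$ is precompact.*

The family $W$ of Renault (2011) contains the functions $w_{m,1}(z)=\sup_{s\in S(z)}r(z_{m+1})$, $m\ge0$. Let $Z$ consist of the integers $k\ge0$ and of three other states $x,x',o$. Put $F(k)=\{k-1,x\}$ for $k\ge1$, $F(x)=\{x'\}$, and $F(0)=F(x')=F(o)=\{o\}$. The reward is $1$ at $0$, $3/4$ at $x$ and $x'$, and $1/2$ elsewhere.

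For $n\ge2$ we have $v_n=1/2+g/n$, where $g=1/2$ on the positive integers, $g(x)=1/4$, and $g=0$ elsewhere. So $N(\varepsilon)=O(\varepsilon^{-1/2})$. On the other hand, $w_{m,1}(k)$ equals $1$ if $k=m+1$ and is at most $3/4$ otherwise. The functions $w_{m,1}$ are thus at mutual distance at least $1/4$.

**Remark 5.2.** *What the proof of theorem 3.6 uses.* By (6), only the radii $\varepsilon_j=(3T_j)^{-2}$ matter. In step 2, the balls of radius $\varepsilon$ only need to cover $\{v_n,\ n\ge1/\varepsilon\}$. For the uniform value at one given state, $Z$ may be replaced by the set of states reachable from it.

**Remark 5.3.** *On the counterexample.* Its value functions are continuous and converge uniformly on a compact space, so they are equicontinuous. The continuity of the long-run average value, assumed by Venel and Ziliotto (2016), can therefore not be dropped, even when $N(\varepsilon)=o(1/\varepsilon)$.

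The threshold is the same for $\varepsilon$-Blackwell optimal plays, that is, plays which are $\varepsilon$-optimal for all small $\lambda$. They exist whenever the uniform value does (Renault, 2011, section 5). In the counterexample, step 4 gives for $\lambda=1/(p_{k+1}\sqrt{\delta_k})$:
$$\gamma_\lambda(s)\le Y_k+2\sqrt{\delta_k}+\exp(-1/\sqrt{\delta_k}).$$
So $\liminf_{\lambda\to0}\gamma_\lambda(s)=0$ for every play at $z_0$. But $v_\lambda(z_0)\to1$, since uniform convergence of $(v_n)$ implies that of $(v_\lambda)$ to the same limit (Lehrer and Sorin, 1992).

**Remark 2.2, continued.** *The set of discounted values.* One may ask our question for $\mathbf V_d=\{v_\lambda,\ \lambda\in(0,1]\}$. This set is a curve, and the situation is simpler. Let $N_d(\varepsilon)$ be its covering number, and let $\mathcal H^1$ be the one-dimensional Hausdorff measure.

**Proposition 5.4.** *In every problem, $\mathrm{Var}(\Gamma)\le2\,\mathcal H^1(\mathbf V_d)\le4\liminf_{\varepsilon\to0}\varepsilon N_d(\varepsilon)$.*

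**Proof:** A bounded function $u$ equals $v_\lambda$ if and only if, for every $z$,
$$\sup_{z'\in F(z)}\big(\lambda r(z')+(1-\lambda)u(z')\big)-u(z)=0.$$
The left-hand side is convex in $\lambda$. If it vanishes at three points, it vanishes between them. So every $u$ with more than two preimages under $\lambda\mapsto v_\lambda$ has an interval of preimages, and there are at most countably many such $u$.

The length of a continuous curve in a metric space is the integral of its number of preimages with respect to $\mathcal H^1$ (Federer, 1969, theorem 2.10.13). Applied on compact subintervals of $(0,1]$, this gives the first inequality. The second follows from the definition of $\mathcal H^1$. $\square$

Thus $N_d(\varepsilon)=O(1/\varepsilon)$ implies the existence of the uniform value, while $N(\varepsilon)=o(1/\varepsilon)$ does not. In the problem of theorem 3.7 with $a_j=1/j$, we have $\varepsilon N(\varepsilon)\to0$ and $\varepsilon N_d(\varepsilon)\to\infty$.

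## 6. Applications to Markov decision processes

### 6.1. MDPs with observed states

Let $X$ and $A$ be arbitrary non empty sets of states and actions, and let $\Delta_f(X)$ be the set of finitely supported probabilities on $X$. An MDP is given by a transition $q:X\times A\to\Delta_f(X)$ and a reward $g:X\times A\to[0,1]$. The values $v_n$ and $v_\lambda$ are defined with expected payoffs. The quantities $h_j$, $\omega_k$ and $\mathrm{Var}$ are defined as before, with the supremum norm on $X$.

**Theorem 6.1.** *Every such MDP satisfies the inequality of theorem 3.6. If $\sum_jh_j<\infty$, then $(v_n)$ converges uniformly to a function $v$. In this case, for each $\varepsilon>0$ there is $n_0$ such that, from every state $x$, some pure Markov strategy gives an expected average payoff of at least $v(x)-\varepsilon$ for all horizons $n\ge n_0$.*

*Conversely, for every sequence $(a_j)$ as in theorem 3.7, some MDP with two actions and $h_j=O(a_j+2^{-j})$ has no uniform value at some state, even with behavioral strategies.*

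**Proof:** We use the reduction of Renault (2011, section 6). Let $Z=\Delta_f(X)\times[0,1]$ and $r(\pi,y)=y$, and let
$$F(\pi,y)=\Big\{\Big(\sum_x\pi(x)q(x,f(x)),\ \sum_x\pi(x)g(x,f(x))\Big)\ :\ f:X\to A\Big\}.$$
Each play in this deterministic problem comes from a pure Markov strategy of the MDP with the same expected stage payoffs. The values at $(\pi,y)$ are $\sum_x\pi(x)v_n(x)$ and $\sum_x\pi(x)v_\lambda(x)$. Affine extension preserves the supremum norm, so $h_j$, $\omega_k$ and $\mathrm{Var}$ are the same in both models, and theorem 3.6 applies.

For the converse, view the problem of theorem 3.7 as an MDP with two actions. A behavioral strategy induces a probability on plays, and we conclude by c) and d). $\square$

### 6.2. MDPs with partial observation

Suppose now that the state is hidden and that the decision maker receives a signal after each stage. The sets of states, actions and signals are arbitrary. The initial law, and the joint laws of the next state and signal, have finite support.

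The beliefs of the decision maker are then the states of an MDP of the type considered in subsection 6.1, and a pure Markov strategy on beliefs is a pure strategy of the original model. By theorem 6.1, the uniform value exists in pure strategies as soon as the $n$-stage values, regarded as functions of the finitely supported belief, satisfy $\sum_jh_j<\infty$.
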